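# How Much Can Pareto-Optimal Cuts Raise the Benders Bound for the Uncapacitated Facility Location Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Balinski cut for the uncapacitated facility location problem is known to be Pareto-optimal, but that property does not say how much the cut contributes to a lower bound. The contribution is measured here for the classical master problem, in which cuts are generated at integer points and summed over the customers. Every cut that a dual selection rule can produce is included, and the binary requirements are relaxed. With $m$ plants and nonnegative costs, the largest factor by which Balinski cuts improve upon natural Benders cuts is proven to lie between $\sqrt m/2$ and $\sqrt m/2+2$. The largest factor by which the full family of Pareto-optimal cuts improves upon Balinski cuts is much greater, asymptotically $m/(e\ln m)$. With $n$ customers, both largest factors are asymptotic to $\ln n/\ln\ln n$. For metric shipping costs, in contrast, the natural Benders cuts already bound the integer optimum within a factor of 2.464. Exponential separations between the rules are also given for the number of cuts required by the integer master problem.

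**Keywords**—Integer programming, Facility location, Benders decomposition, Pareto-optimal cuts, Worst-case analysis

## 1. INTRODUCTION

A firm that designs a distribution system must balance the fixed costs of its plants against the costs of shipping to its customers. The Uncapacitated Facility Location Problem (UFLP) is the basic model of this decision. When the decomposition of Benders (1962) is applied to it, a master problem proposes a set of open plants and a subproblem returns a cut. The subproblem usually has many optimal dual solutions, so a rule is needed for choosing among them.

Balinski (1965) strengthened the natural choice by adding a penalty for closing an open plant. Magnanti and Wong (1981) introduced Pareto-optimal cuts, which no other cut dominates, and obtained them by optimizing at a core point. Watson and Rogers (2007) proved that the Balinski cut is itself Pareto-optimal and reported large savings from its use. They also noted that different core points may give different cuts, and that the relaxed master problem may stay fractional after a cut has been added for every facility vector. These observations suggest a question. Once all of its cuts have been added, how much higher can the bound of one rule be than the bound of another?

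Cut selection has remained an active subject. Pearce and Forbes (2017) derived Pareto-optimal cuts analytically for a dynamic location model. Brandenberg and Stursberg (2021) related Pareto-optimality to facet generation, and Fang et al. (2026) strengthened cuts by giving up validity at some fractional points. Fischetti et al. (2017) generated UFLP cuts at fractional points as well as integer points, which makes the bound of the strong linear programming relaxation available. Worst-case comparisons of families of cuts have been made in other settings, as in Goemans (1995) and the work surveyed by Dey and Molinaro (2018), but apparently not for these selection rules.

The closest quantitative results are of two kinds. First, the natural and Balinski cuts are instances of the submodular inequalities of Nemhauser and Wolsey (1981). A result of Calinescu et al. (2007) therefore implies that the natural cuts overestimate shipping *savings* by a factor of at most $e/(e-1)$, but this gives no ratio for *costs*. Second, Hajiaghayi et al. (2026), building on OpenAI (2026), showed that the worst-case gap of the strong relaxation for metric costs is the constant $1.463\ldots$ of Guha and Khuller (1999). That guarantee does not carry over to the classical master problem, whose relaxation is weaker.

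In this paper, four theorems are proven. The first determines the largest gain from the Balinski adjustment to within an additive constant. The second determines the largest gain from arbitrary Pareto-optimal cuts, including its leading constant. It also shows that the family of all such cuts has the same asymptotic worst case against the strong relaxation as the natural cuts have. The third limits all of these gains to a small constant for metric costs. The fourth concerns the number of cuts needed when the binary requirements are retained.

The model and the bounds are defined in Section 2, and a family of extremal problems is constructed in Section 3. The four theorems occupy Sections 4 through 7. A summary and open questions are in Section 8.

## 2. THE UNCAPACITATED FACILITY LOCATION MODEL AND ITS MASTER PROBLEM BOUNDS

Let $N$ be a set of $m\ge2$ plants with fixed costs $f_i\ge0$, and let $c_{ij}\ge0$ be the cost of serving customer $j=1,\dots,n$ from plant $i$.

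**Problem UFLP**

$$z^*=\min\Big\{\sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij}\ :\ \sum_i x_{ij}=1,\quad 0\le x_{ij}\le y_i,\quad y_i\in\{0,1\}\Big\}$$

Write $fy=\sum_i f_iy_i$, $y(A)=\sum_{i\in A}y_i$, and $a^+=\max\{a,0\}$. The convex hull of the feasible facility vectors is $Q=\{y\in[0,1]^N: y(N)\ge1\}$. The sets
$$B_j(s)=\{i: c_{ij}\le s\},\qquad s\ge0,$$
are called the *balls* of customer $j$.

For fixed $y$, the dual subproblem is to maximize $\sum_jv_j-\sum_{i,j}y_iw_{ij}$ subject to $v_j-w_{ij}\le c_{ij}$ and $w_{ij}\ge0$. No cut is weakened by taking $v\ge0$ and $w_{ij}=(v_j-c_{ij})^+$. The cut is then $z\ge fy+\Phi(v,y)$, where

$$\Phi(v,y)=\sum_j\Big[v_j-\sum_i y_i(v_j-c_{ij})^+\Big]=\sum_j\int_0^{v_j}\big(1-y(B_j(s))\big)\,ds. \tag{1}$$

The integral form is a version of the canonical representation of Cornuéjols et al. (1980). Note that $\Phi$ is nonincreasing in $y$.

An integer facility vector will be identified by its set $D\subsetneq N$ of **closed** plants. By Eq. (1), $v$ is optimal at this vector exactly when each $v_j$ lies between the smallest and second smallest values of $c_{ij}$ over the open plants. Ties are counted with multiplicity, and there is no upper limit if only one plant is open.

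The *natural Benders cut* takes $v_j=\min_{i\notin D}c_{ij}$. Then $s<v_j$ if and only if $B_j(s)\subseteq D$, so the cut is

$$z\ge fy+\beta(D,y),\qquad \beta(D,y)=\sum_j\int_0^\infty \mathbf 1[B_j(s)\subseteq D]\,\big(1-y(B_j(s))\big)\,ds. \tag{2}$$

The *Balinski cut* is

$$z\ge fy+\beta(D,y)+\sum_{i\notin D}\Delta_i(1-y_i), \tag{3}$$

where

$$\Delta_i=\sum_j\Big(\min_{h\ne i}c_{hj}-c_{ij}\Big)^+=\sum_j\int_0^\infty\mathbf 1[B_j(s)=\{i\}]\,ds. \tag{4}$$

This agrees with Eq. (21) of Watson and Rogers (2007), because a customer contributes to the penalty of an open plant only if that plant is its unique cheapest source. The cut results from raising each natural $v_j$ to at least the second smallest cost of customer $j$ over all plants, which preserves dual optimality.

Given a family of cuts, the relaxed master problem is:

**Problem RMP**

$$\min\{z:\ y\in Q,\ (y,z)\text{ satisfies every cut in the family}\}$$

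The same problem with binary $y$ is called **Problem MP**.

**Definition 1.** The optimal value of Problem RMP is denoted by

- $z_{\rm Ben}$ for the family of all $2^m-1$ natural cuts;
- $z_{\rm Bal}$ for the family of all $2^m-1$ Balinski cuts;
- $z_{\rm PO}$ for the family of all cuts whose vector $v$ is optimal at some integer facility vector;
- $z_{\rm LP}$ for the family of cuts from all $v\ge0$.

It follows that
$$z_{\rm Ben}\le z_{\rm Bal}\le z_{\rm PO}\le z_{\rm LP}\le z^*. \tag{5}$$

The value $z_{\rm PO}$ is the most that dual selection at integer points can achieve, and it is unchanged if only Pareto-optimal cuts are kept. Indeed, $v_j$ may be confined to $[0,\max_ic_{ij}]$. Among the cuts at least as strong on $Q$ as a given cut, one may then choose a cut of largest value at an interior point of $Q$, that is, at a *core point*. The chosen cut is Pareto-optimal and is tight wherever the given cut is tight.

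By duality, $z_{\rm LP}$ is the value of the strong linear programming relaxation of Problem UFLP. Maximizing Eq. (1) over $v$ gives

$$z_{\rm LP}=\min_{y\in Q}\Big\{fy+\sum_j\int_0^\infty\big(1-y(B_j(s))\big)^+ds\Big\}. \tag{6}$$

As an example, let $m=n=2$, $f_1=f_2=1$, $c_{11}=c_{22}=0$, and $c_{12}=c_{21}=1$. Then $z_{\rm Ben}=3/2$, attained at $y=(1/2,1/2)$, whereas $z_{\rm Bal}=z^*=2$.

The summation over customers in Eq. (1) is essential to the question. If each customer had its own master variable, the natural cuts would already give $z_{\rm LP}$.

## 3. A FAMILY OF EXTREMAL PROBLEMS

In Eq. (2), a ball with $y(B)<1$ raises the cut and a ball with $y(B)>1$ lowers it. The following problems are designed so that closing many balls of the first kind forces the closing of a ball of the second kind.

**Definition 2.** Let $1\le r\le k<m$ be integers and let $M>0$. Problem $U(m,k,r)$ has plants $1,\dots,m$ with unit fixed costs and two kinds of customers.

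- For each $r$-subset $A$ of the plants, a *light* customer has cost $0$ from $A$ and cost $p=1/\binom{m-1}{r-1}$ from every other plant.
- For each $(k+1)$-subset $A$, a *heavy* customer has cost $0$ from $A$ and cost $M$ from every other plant.

Problem $U^+(m,k,r)$ has an additional plant $0$, with fixed cost $m/r$, that serves every customer at cost $0$. Unless stated otherwise, $M=mk$.

Note that $p\binom mr=m/r$.

**Lemma 1.** *Statements* (a) *and* (b) *hold for every $M>0$, and* (c) *and* (d) *hold for $M=mk$.*

(a) *In $U(m,k,r)$, $z_{\rm LP}\ge m/r$. If $r=1$, the Balinski cut with all plants open is $z\ge m$, and $z_{\rm Bal}=z^*=m$.*

(b) *In $U^+(m,k,r)$, the inequality $z\ge m/r$ is a Magnanti–Wong cut at the vector that opens only plant $0$, and $z_{\rm PO}=z^*=m/r$.*

(c) *Both $z_{\rm PO}$ in $U(m,k,r)$ and $z_{\rm Bal}$ in $U^+(m,k,r)$ are at most $m/k+m(k/m)^{r-1}$.*

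(d) *In $U(m,k,1)$, $z_{\rm Ben}\le m/k+k-1$.*

**Proof.** (a) Let $\hat v_j=p$ for light customers and $\hat v_j=0$ for heavy customers. Each plant belongs to $1/p$ of the $r$-subsets, so $fy+\Phi(\hat v,y)=m/r$ for all $y$. If $r=1$, then every $\Delta_i=1$, and Eq. (3) with $D=\emptyset$ is $z\ge m$. Opening all plants costs $m$.

(b) In $U^+$, the coefficient of $y_0$ in the cut from $\hat v$ is $m/r-p\binom mr=0$, so this cut is again $z\ge m/r$. Opening only plant $0$ costs $m/r$, and every $v\ge0$ is optimal there. Take the core point whose components all equal a number $\eta$ with $1/(k+2)<\eta<1/(r+1)$. At this point, the integrand in Eq. (1) is negative for a heavy customer. For a light customer it is positive when $s<p$ and negative thereafter. Hence $\hat v$ is the unique maximizer at the core point, and the Magnanti–Wong rule selects it.

(c) In $U(m,k,r)$, take $y_i=1/k$ for all $i$. Then $y\in Q$ and $fy=m/k$. The term of a light customer in Eq. (1) is at most $p(1-r/k)$. The term of a heavy customer is at most $-v_j/k$. Let $v$ be optimal for a closed set $D$. There are two cases.

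1) If $|D|\ge k+1$, some heavy customer has all of its zero-cost plants closed, so its $v_j$ is at least $M$. Thus $\Phi(v,y)\le m/r-M/k\le0$.

2) If $|D|\le k$, note that a light customer with two open zero-cost plants has $v_j=0$. Every other light customer has at least $r-1$ of its $r$ plants in $D$. By the union bound, these form a fraction at most $r(k/m)^{r-1}$ of the light customers. Thus $\Phi(v,y)\le m(k/m)^{r-1}$.

This proves the first bound. In $U^+$, every customer has at least two zero-cost plants, so all $\Delta_i=0$ and the Balinski cuts are the natural cuts. Extend $y$ by $y_0=0$. A natural cut with plant $0$ open has $v=0$, and one with plant $0$ closed has the same value at $y$ as a natural cut of $U$. The second bound follows.

(d) For $r=1$ and a natural cut, only the $|D|$ light customers of the closed plants contribute in case 2. Their total is at most $k(1-1/k)=k-1$. ∎

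## 4. THE GAIN FROM THE BALINSKI CUT

**Theorem 1.** *Every UFLP with $m$ plants satisfies*
$$z_{\rm Bal}\le\Big(\frac{\sqrt m}{2}+2\Big)z_{\rm Ben}.$$
*For every $m\ge3$, there is a UFLP with $m$ plants for which $z^*=z_{\rm Bal}\ge(\sqrt m/2)\,z_{\rm Ben}>0$.*

**Proof.** For the second statement, take $U(m,k,1)$ with $k=\lceil\sqrt m\,\rceil$. By Lemma 1, $z_{\rm Bal}=z^*=m$ and $z_{\rm Ben}\le m/k+k-1\le2\sqrt m$. The unit fixed costs give $z_{\rm Ben}\ge1$.

For the first statement, let $y$ attain $z_{\rm Ben}=fy+\theta$, where $\theta=\max_D\beta(D,y)$. Put $a_i=\Delta_i(1-y_i)$. If $y(D)<1$, then $D\ne N$ and the integrands in Eq. (2) are nonnegative. Retaining only the singleton balls and using Eq. (4) gives

$$a(D)\le\theta\qquad\text{whenever }y(D)<1. \tag{7}$$

Let $\rho=(1+\sqrt{m+1})/2$, so that $\rho(\rho-1)=m/4$, and let $u_i=(1-\rho y_i)^+$. It will be shown that

$$\sum_iu_ia_i\le\rho\theta. \tag{8}$$

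Only the plants in $L=\{i:y_i<1/\rho\}$ contribute to this sum. If $y(L)<1$, then Eq. (8) follows from Eq. (7).

Otherwise, order $L$ by nonincreasing $a_i/y_i$, placing the plants with $y_i=0$ first. Let $P$ be the longest initial segment with $y(P)<1$, and let $\sigma$ be the ratio of the next plant. Then $y(P)>1-1/\rho$. Also, $a_i-\sigma y_i$ is nonnegative on $P$ and nonpositive on $L\setminus P$. Since $u_iy_i\le1/(4\rho)$,
$$\sum_iu_iy_i\le\frac m{4\rho}=\rho-1\le\rho\,y(P).$$
Therefore
$$\sum_iu_ia_i=\sum_{i\in L}u_i(a_i-\sigma y_i)+\sigma\sum_iu_iy_i\le a(P)+(\rho-1)\sigma y(P)\le\rho\,a(P).$$
Eq. (8) now follows from Eq. (7).

Define $y'_i=1-(1-y_i)u_i$. Then $y_i\le y'_i\le\min\{1,(1+\rho)y_i\}$, so $y'\in Q$ and $\beta(D,y')\le\theta$ for every $D$. Furthermore, $\Delta_i(1-y'_i)=u_ia_i$. The right-hand side of every Balinski cut at $y'$ is thus at most
$$(1+\rho)fy+\theta+\rho\theta=(1+\rho)z_{\rm Ben}.$$
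Finally, $1+\rho\le\sqrt m/2+2$. ∎

The square root has an economic interpretation. If every plant is opened to the extent $1/k$, the master problem pays a fraction $1/k$ of the fixed costs. A natural cut can safely charge the closing penalties of only about $k$ plants at a time, which is a fraction $k/m$ of them. The Balinski cut charges all of the penalties together. The two fractions balance at $k=\sqrt m$.

## 5. THE GAIN FROM ARBITRARY PARETO-OPTIMAL CUTS

**Definition 3.** Given $y\in Q$, a set $D\subsetneq N$ is *safe* if every ball $B\subseteq D$ has $y(B)\le1$.

**Lemma 2.** *Let $y$ attain $z_{\rm Ben}$ and let $g\ge1$. Suppose that a random safe set $D$ satisfies $\Pr[B\subseteq D]\ge1/g$ for every set $B$ with $y(B)<1/g$. Then $z_{\rm LP}\le g\,z_{\rm Ben}$.*

**Proof.** Let $y'_i=\min\{1,gy_i\}$, so that $y'\in Q$. For every ball $B$,
$$(1-y'(B))^+\le(1-g\,y(B))^+\le g\Pr[B\subseteq D]\,(1-y(B)).$$
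The second inequality follows from the hypothesis if $y(B)<1/g$. Otherwise its left side is zero, and its right side is nonnegative because $D$ is safe. Integrating, summing over customers, and using Eq. (2) and Eq. (6) gives
$$z_{\rm LP}\le g\big(fy+E[\beta(D,y)]\big)\le g\,z_{\rm Ben}.\qquad∎$$

**Theorem 2.** *Consider the ratios $z_{\rm PO}/z_{\rm Bal}$, $z_{\rm LP}/z_{\rm PO}$, and $z_{\rm LP}/z_{\rm Ben}$ for problems with $z_{\rm Ben}>0$.*

(a) *Over problems with $m$ plants and any number of customers, the supremum of each ratio is $(1+o(1))\,m/(e\ln m)$ as $m\to\infty$.*

(b) *Over problems with $n$ customers and any number of plants, the supremum of each ratio, and also of $z_{\rm Bal}/z_{\rm Ben}$, is $(1+o(1))\ln n/\ln\ln n$ as $n\to\infty$.*

**Proof.** By Eq. (5), upper bounds are needed only for $z_{\rm LP}/z_{\rm Ben}$, and lower bounds only for the other ratios.

*Upper bounds.* Let $y$ attain $z_{\rm Ben}$. For a parameter $t>0$, place each plant $i$ in a set $D_0$ independently with probability $e^{-ty_i}$. This is the Poisson sampling used by Calinescu et al. (2007). Let $D=D_0$ if $D_0$ is safe, and let $D=\emptyset$ otherwise. For a set $B$ with $y(B)<1/g$,

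$$\Pr[B\subseteq D]\ge e^{-t/g}\,\Pr[D_0\text{ is safe}\mid B\subseteq D_0]. \tag{9}$$

For (a), note that $D_0$ is safe if $y(D_0)<1$. Since $y_ie^{-ty_i}\le1/(et)$, the conditional expectation of $y(D_0)$ is at most $1/g+m/(et)$. Fix $\varepsilon>0$ and choose
$$t=\frac{(1+\varepsilon)m}{e},\qquad g=\frac{(1+2\varepsilon)m}{e\ln m}.$$
By Markov's inequality, the right-hand side of Eq. (9) is at least
$$m^{-(1+\varepsilon)/(1+2\varepsilon)}\Big(\frac{\varepsilon}{1+\varepsilon}-\frac1g\Big).$$
This exceeds $1/g$ for all large $m$, so Lemma 2 applies.

For (b), let $A_j$ be the smallest ball of customer $j$ with $y(A_j)\ge1$. The balls of a customer are nested, so $D_0$ is safe if it contains none of the $A_j$. Given $B\subseteq D_0$, the probability that $A_j\subseteq D_0$ is
$$e^{-t\,y(A_j\setminus B)}\le e^{-t(1-1/g)}.$$
Choose $g>2$ with $(g/2)^{g-1}\ge2n$, and let $t=g\ln(g/2)$. The right-hand side of Eq. (9) is then at least
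$$\frac2g\Big(1-n\,(2/g)^{g-1}\Big)\ge\frac1g,$$
so Lemma 2 applies. For each $\varepsilon>0$, the choice $g=(1+\varepsilon)\ln n/\ln\ln n$ is admissible for all large $n$.

*Lower bounds.* Suppose that

$$(m/k)^{r-1}\ge k\ln k. \tag{10}$$

By Lemma 1, both $z_{\rm LP}/z_{\rm PO}$ in $U(m,k,r)$ and $z_{\rm PO}/z_{\rm Bal}$ in $U^+(m,k,r)$ are then at least

$$\frac{m/r}{m/k+m(k/m)^{r-1}}\ge\frac{k/r}{1+1/\ln k}. \tag{11}$$

For (a), take $k=\lfloor m/e\rfloor$ and $r=1+\lceil\ln(k\ln k)\rceil$. Then Eq. (10) holds and $k/r\sim m/(e\ln m)$. The one extra plant of $U^+$ does not affect this asymptotic value.

For (b), observe that when $m\ge2k+2$, the number of customers is at most
$$2\binom m{k+1}\le2(em/k)^{k+1}. \tag{12}$$
Customers with all costs zero may be added without changing any of the bounds, so it suffices to use at most $n$ customers. Fix $\varepsilon\in(0,1)$ and take
$$k=\Big\lfloor\frac{(1-\varepsilon)\ln n}{\sqrt{\ln\ln n}}\Big\rfloor,\qquad r=1+\big\lceil\sqrt{\ln k}\,\big\rceil,\qquad m=k\big\lceil(k\ln k)^{1/(r-1)}\big\rceil.$$
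Then Eq. (10) holds and $\ln(m/k)\sim\sqrt{\ln k}$. The logarithm of the right-hand side of Eq. (12) is asymptotic to $k\sqrt{\ln k}\sim(1-\varepsilon)\ln n$, so at most $n$ customers are used for large $n$. The right-hand side of Eq. (11) is asymptotic to $(1-\varepsilon)\ln n/\ln\ln n$.

For $z_{\rm Bal}/z_{\rm Ben}$, take $U(m,k,1)$ with $k=\lfloor(1-\varepsilon)\ln n/\ln\ln n\rfloor$ and $m=k^2\lceil\ln k\rceil$. The logarithm of the right-hand side of Eq. (12) is asymptotic to $k\ln k\sim(1-\varepsilon)\ln n$. By Lemma 1, the ratio is at least $m/(m/k+k)\sim k$. Letting $\varepsilon\to0$ completes the proof. ∎

Thus, in terms of $m$, the choice among Pareto-optimal cuts can matter much more than the step from the natural cut to the Balinski cut. This occurs in $U^+$, where the strong relaxation has no gap at all. Part (b) shows that ratios growing as a power of $m$ require more than polynomially many customers.

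## 6. THE BENDERS BOUND FOR METRIC SHIPPING COSTS

Shipping costs are often determined by demands and distances. It will now be shown that the ratios of Theorems 1 and 2 are then bounded by a constant.

**Definition 4.** For $\lambda>1$, the shipping costs are *$\lambda$-metric* if $c_{ij}=b_jd_{ij}$, where $b_j\ge0$, $d_{ij}\ge0$, and
$$d_{ij}\le\lambda\max\{d_{ij'},\,d_{i'j'},\,d_{i'j}\}\qquad\text{for all }i,i',j,j'.$$

Distances in a metric space satisfy this condition with $\lambda=3$, and their squares satisfy it with $\lambda=9$.

**Theorem 3.** *Let $\alpha>1$ be the solution of $\alpha=1+(\lambda-1)e^{-\alpha}$. Every UFLP with $\lambda$-metric shipping costs satisfies*
$$z^*\le(1+\alpha)\,z_{\rm Ben}.$$
*The factor cannot be replaced by any number smaller than $\alpha$. In particular, for metric distances the supremum of $z^*/z_{\rm Ben}$ lies between $1.463$ and $2.464$.*

The proof uses the clustered rounding of Chudak and Shmoys (2003), with scaling as in Byrka and Aardal (2010). Their analyses compare the rounded solution with a fractional assignment, whose cost is not bounded by $z_{\rm Ben}$. The rounded solution is compared here with its own Benders cut.

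**Proof.** Let $y$ attain $z_{\rm Ben}$ and put $\kappa=1+\alpha$. Represent the plants by disjoint intervals, that of plant $i$ having length $\kappa y_i$. Define
$$X_j(s)=\kappa\sum_{i:\,d_{ij}\le s}y_i,\qquad R_j=\min\{s\ge0:X_j(s)\ge1\}.$$
For each $j$, choose a finite union of intervals $G_j$, of total length one, within the intervals of the plants with $d_{ij}\le R_j$. Scan the customers by nondecreasing $R_j$, and declare $G_j$ a *cluster* if it is disjoint from all earlier clusters.

Draw one uniform point from each cluster, and draw a Poisson process of unit rate on the part of the intervals outside the clusters, all independently. Let $S$ be the set of plants whose intervals receive a point. Then $S\ne\emptyset$. The expected number of points received by plant $i$ is $\kappa y_i$, so

$$E[f(S)]\le\kappa\,fy. \tag{13}$$

Fix a customer $j$ and let $\delta_j=\min_{i\in S}d_{ij}$. The set $G_j$ meets a cluster $G_{j'}$ with $R_{j'}\le R_j$, possibly with $j'=j$. Apply Definition 4 with $i'$ the plant of a common point and $i$ the plant drawn from $G_{j'}$. This shows that $\delta_j\le\lambda R_j$ always.

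Let $\xi_\ell(s)$ be the length of the part of cluster $\ell$ that belongs to plants with $d_{ij}\le s$. Those plants have length $X_j(s)-\sum_\ell\xi_\ell(s)$ outside the clusters. By independence,

$$\Pr[\delta_j>s]=e^{-X_j(s)}h(s),\qquad h(s)=\prod_\ell\big(1-\xi_\ell(s)\big)e^{\xi_\ell(s)}. \tag{14}$$

The function $(1-\xi)e^{\xi}$ is nonnegative and decreasing on $[0,1]$. Hence $h$ is nonnegative and nonincreasing.

Let $\psi(X)=(\alpha-X)e^{-X}$. This function decreases until $X=\alpha+1$, where it takes its minimum value $-e^{-\alpha-1}$. For $s<R_j$ one has $X_j(s)<1$, and so
$$\psi(X_j(s))\ge\psi(1)=(\alpha-1)/e=(\lambda-1)e^{-\alpha-1}.$$
Using Eq. (14) and splitting the integral at $R_j$,

$$E\int_0^{\delta_j}\big(\alpha-X_j(s)\big)ds=\int_0^{\lambda R_j}\psi(X_j(s))\,h(s)\,ds\ \ge\ e^{-\alpha-1}h(R_j)\big[(\lambda-1)R_j-(\lambda R_j-R_j)\big]=0. \tag{15}$$

By Eq. (1), the natural cut generated by opening $S$ satisfies
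$$\kappa\,\beta(N\setminus S,y)=\sum_jb_j\int_0^{\delta_j}\big(\kappa-X_j(s)\big)ds=\sum_jb_j\delta_j+\sum_jb_j\int_0^{\delta_j}\big(\alpha-X_j(s)\big)ds.$$
Together with Eq. (13) and Eq. (15), this gives
$$z^*\le E\Big[f(S)+\sum_jb_j\delta_j\Big]\le\kappa\big(fy+E[\beta(N\setminus S,y)]\big)\le\kappa\,z_{\rm Ben}.$$

The lower bound is inherited from the strong relaxation through the known examples of Guha and Khuller (1999); see also Hajiaghayi et al. (2026). Take $k^2$ plants with fixed cost $(\alpha-1)/k$ and one customer for each $k$-subset, with equal demands summing to one. Let $d_{ij}=1$ on the subset and $d_{ij}=\lambda$ elsewhere. These costs are $\lambda$-metric, and for $\lambda=3$ they come from a metric. The point $y_i=1/k$ shows that $z_{\rm LP}\le\alpha$.

As $k\to\infty$, the cost of opening $\tau k$ plants converges, uniformly for bounded $\tau$, to
$$(\alpha-1)\tau+1+(\lambda-1)e^{-\tau}.$$
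Large values of $\tau$ are excluded by the fixed costs alone. The minimum of this expression is $\alpha^2$, at $\tau=\alpha$. Hence $\liminf z^*/z_{\rm Ben}\ge\alpha$. ∎

As a result of Theorem 3, no family of valid inequalities can improve upon $z_{\rm Ben}$ by a factor greater than 2.464 for metric costs. This includes cuts that are valid only at integer points.

## 7. THE NUMBER OF CUTS IN THE INTEGER MASTER PROBLEM

If the binary requirements are retained, each of the rules eventually reaches $z^*$. The weakness of a rule then appears in the number of cuts that it needs.

**Theorem 4.** *Let $q\ge K>10$ be integers and let $m=Kq$. Consider $U(m,K-1,1)$ and $U^+(m,K-1,1)$ with $M=q/\binom qK$. Both have $m+\binom mK$ customers and $z^*=m$.*

(a) *In $U$, one Balinski cut gives Problem MP the value $z^*$. Any collection of fewer than $\frac12e^{m/(2K^2)}$ natural cuts gives it a value of at most $10z^*/K$.*

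(b) *In $U^+$, one Magnanti–Wong cut gives Problem MP the value $z^*$. Any collection of fewer than $\frac12e^{m/(2K^2)}$ Balinski cuts gives it a value of at most $10z^*/K$.*

**Proof.** The value of $z^*$ and the single cuts are provided by Lemma 1(a) and (b).

In $U$, let $y$ be the vector that opens a set $T$, and let $D$ be a closed set of size $\nu\ge1$. Counting light and heavy customers in Eq. (2) gives

$$\beta(D,y)=\nu-|T\cap D|+M\binom\nu K\Big(1-\frac{K|T\cap D|}{\nu}\Big). \tag{16}$$

Also, $\beta(\emptyset,y)=0$. The quantity $M\binom\nu K/\nu$ is nondecreasing in $\nu$ and equals one at $\nu=q$. Therefore $\beta(D,y)\le2q$ if $\nu<q$. If $\nu\ge q$, then $\beta(D,y)\le0$ provided that $|T\cap D|\ge2\nu/K$.

Fix the collection of cuts, and place each plant in $T$ independently with probability $4/K$. By Markov's inequality, $|T|>8q$ has probability at most $1/2$. By the Chernoff bound, a binomial variable with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. For a cut with $\nu\ge q$, the requirement $|T\cap D|\ge2\nu/K$ thus fails with probability at most $e^{-\nu/(2K)}\le e^{-m/(2K^2)}$.

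By the union bound, some $T$ with $|T|\le8q$ has $\beta(D,y)\le2q$ for every cut in the collection. If $T$ is empty, add any one plant, which does not increase $\beta$. The value of Problem MP is then at most $10q=10m/K$, proving (a).

For (b), set $y_0=0$. As in the proof of Lemma 1(c), every Balinski cut of $U^+$ then reduces either to $z\ge fy$ or to a natural cut of $U$, so the same argument applies. ∎

For fixed $K$, these problems have size polynomial in $m$. Hence, for any prescribed positive fraction of the optimum, the weaker rule in each pair can need a number of cuts exponential in $m$ to certify that fraction, regardless of the integer points at which the cuts are generated.

## 8. SUMMARY AND FUTURE RESEARCH DIRECTIONS

Dual selection rules for the classical UFLP master problem were compared through the bounds given by their complete families of cuts. The results are collected in Table 1.

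**Table 1.** Largest possible ratios between the bounds

| Ratio | $m$ plants | $n$ customers | Metric costs |
|---|---|---|---|
| $z_{\rm Bal}/z_{\rm Ben}$ | $\sqrt m/2+O(1)$ | $\sim\ln n/\ln\ln n$ | $\le2.464$ |
| $z_{\rm PO}/z_{\rm Bal}$ | $\sim m/(e\ln m)$ | $\sim\ln n/\ln\ln n$ | $\le2.464$ |
| $z_{\rm LP}/z_{\rm PO}$ | $\sim m/(e\ln m)$ | $\sim\ln n/\ln\ln n$ | $\le2.464$ |
| $z_{\rm LP}/z_{\rm Ben}$ | $\sim m/(e\ln m)$ | $\sim\ln n/\ln\ln n$ | $\le2.464$ |

The entries for general costs are asymptotically sharp. The metric entries are only upper bounds, and the exact worst case of $z^*/z_{\rm Ben}$ for metric costs remains open. It would be of particular interest to know whether it equals the value $1.463\ldots$ of the strong relaxation. A second question is whether the ratio $4/3$ of the two-plant example in Section 2 is the largest gain from the Balinski cut for metric costs. Finally, the core point in Lemma 1(b) was chosen with knowledge of the data. Rules that adapt the core point so as to approach $z_{\rm PO}$ with few cuts deserve further study.

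## REFERENCES

1. Balinski, M.L. (1965). Integer programming: Methods, uses, computation. *Management Science*, 12(3): 253-313.
2. Benders, J.F. (1962). Partitioning procedures for solving mixed-variables programming problems. *Numerische Mathematik*, 4: 238-252.
3. Brandenberg, R. and Stursberg, P. (2021). Refined cut selection for Benders decomposition: Applied to network capacity expansion problems. *Mathematical Methods of Operations Research*, 94: 383-412.
4. Byrka, J. and Aardal, K. (2010). An optimal bifactor approximation algorithm for the metric uncapacitated facility location problem. *SIAM Journal on Computing*, 39(6): 2212-2231.
5. Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. (2007). Maximizing a submodular set function subject to a matroid constraint. In: *Integer Programming and Combinatorial Optimization*, Lecture Notes in Computer Science 4513, Springer, pp. 182-196.
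6. Chudak, F.A. and Shmoys, D.B. (2003). Improved approximation algorithms for the uncapacitated facility location problem. *SIAM Journal on Computing*, 33(1): 1-25.
7. Cornuéjols, G., Nemhauser, G.L., and Wolsey, L.A. (1980). A canonical representation of simple plant location problems and its applications. *SIAM Journal on Algebraic and Discrete Methods*, 1(3): 261-272.
8. Dey, S.S. and Molinaro, M. (2018). Theoretical challenges towards cutting-plane selection. *Mathematical Programming*, 170: 237-266.
9. Fang, K., Byeon, G., and Yang, H. (2026). Integral-valid cuts for Benders decomposition via Hamming disjunctions. arXiv:2612.38359.
10. Fischetti, M., Ljubić, I., and Sinnl, M. (2017). Redesigning Benders decomposition for large-scale facility location. *Management Science*, 63(7): 2146-2162.
11. Goemans, M.X. (1995). Worst-case comparison of valid inequalities for the TSP. *Mathematical Programming*, 69: 335-349.
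12. Guha, S. and Khuller, S. (1999). Greedy strikes back: Improved facility location algorithms. *Journal of Algorithms*, 31(1): 228-248.
13. Hajiaghayi, M., Mahdian, M., and Mirrokni, V. (2026). Metric facility location at the approximation threshold. arXiv:2611.35229.
14. Magnanti, T.L. and Wong, R.T. (1981). Accelerating Benders decomposition: Algorithmic enhancement and model selection criteria. *Operations Research*, 29(3): 464-484.
15. Nemhauser, G.L. and Wolsey, L.A. (1981). Maximizing submodular set functions: Formulations and analysis of algorithms. *Annals of Discrete Mathematics*, 11: 279-301.
16. OpenAI (2026). The approximation threshold for metric k-median. Preprint, github.com/openai/math.
17. Pearce, R.H. and Forbes, M. (2017). Disaggregated Benders decomposition and lazy constraints for solving the budget-constrained dynamic uncapacitated facility location and network design problem. arXiv:1703.06581.
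18. Watson, F.R. and Rogers, D.F. (2007). Pareto-optimality of the Balinski cut for the uncapacitated facility location problem. *International Journal of Operations Research*, 4(3): 155-164.
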